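# A residual proof of Wong's identification theorems for instrumental variables

Claude

*Autonomous unpublished manuscript*

**Abstract**:

Wong (2021) showed that, in a smooth structural equation model with an independent instrument $Z$, a zero-correlation condition and a rank condition identify $E(\partial Y/\partial X\mid Z=z)$ from the regressions of $Y$ and $X$ on $Z$. We prove this in all dimensions by showing that the mean of one scalar residual is stationary at $z$. The separate formulas for the two regression slopes, on which the existing proof rests, are not needed. The same residual gives Wong's two theorems for discrete $X$.

## 1) Introduction

This note simplifies the proofs of the identification theorems of Wong (2021). They concern the model

$$Y=f(X,U),\qquad X=g(Z,U), \qquad (1)$$

in which $Y$ is real valued and the instrument $Z$ is independent of the unobserved $U$. Write $X_w=g(w,U)$ and $Y_w=f(X_w,U)$ for the values obtained when the instrument is set to $w$. We take these to be integrable throughout.

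Independence enters only through the substitution rule: conditioning on $Z=w$ replaces $Z$ by $w$ and leaves the law of $U$ unchanged. This is Fubini's theorem for measurable $f$ and $g$, and Wong evaluates conditional expectations in the same way. In particular, the two regression functions are

$$\mu(w)=E(Y\mid Z=w)=EY_w,\qquad q(w)=E(X\mid Z=w)=EX_w .$$

For a constant vector $c$, consider the residual and its mean,

$$R_w=Y_w-c^TX_w,\qquad ER_w=\mu(w)-c^Tq(w). \qquad (2)$$

Three scalar examples show how $c$ should be chosen.

<u>Example 1</u>: Let $Y=\beta X+U_1$ and $X=I(U_2\le Z)$, a participation model of the type in Heckman and Robb (1985). With $c=\beta$ we get $R_w=U_1$. Hence $\mu-\beta q$ is constant, and we have learned this without using the equation for $X$.

<u>Example 2</u>: Let $Y=U_0+HX$, where the slope $H$ is a function of $U$. With $c=EH$ we get $R_w-R_z=(X_w-X_z)(H-EH)$. The residual now moves with the instrument, but its mean stays fixed if $H$ is uncorrelated with $X_w-X_z$.

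<u>Example 3</u>: Let $Y=s(X)+U_1$ and $X=t(Z)+U_2$, where $s$ and $t$ have bounded derivatives. In general no $c$ makes $ER_w$ constant. But fix a point $z$ and take $c=Es'(X_z)$. The derivative of $R_w$ at $w=z$ is then $t'(z)(s'(X_z)-c)$, which has mean zero.

The last example contains our whole method. Wong's main result, Theorem 3 below, assumes smoothness, a zero-correlation condition and a rank condition. It states that $\phi(z)=E(\partial Y/\partial X\mid Z=z)$ is the unique solution of $a(z)\phi(z)=b(z)$, where $a$ and $b$ are the derivatives of $q$ and $\mu$. This equation says exactly that $ER_w$ is stationary at $w=z$ when $c$ is held at $\phi(z)$. We verify the stationarity directly.

The existing proof instead computes each slope. With $H$ and $K$ denoting $\partial Y/\partial X$ and $\partial X/\partial Z$ at instrument value $z$, it first establishes

$$a(z)=EK,\qquad b(z)=E(KH), \qquad (3)$$

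then factors the second expression and substitutes the first. Wong does this by two Taylor expansions in the scalar case, and leaves the vector case to analogy. The recent treatment of Chernozhukov, Fernández-Val, Newey and Quintas-Martinez (2026) also starts from (3), which is their Lemma 3.1. They trace the resulting expression for $b/a$ to Angrist, Graddy and Imbens (1995). The same ratio was studied by Florens, Heckman, Meghir and Vytlacil (2003) and by Schennach, White and Chalak (2012).

That route is already short, and ours shares with it the chain rule and the use of zero covariance. What we remove is (3). For $X\in R^n$ we differentiate one function under the expectation sign instead of $n+1$, and we never evaluate either slope. This is more than a reordering: section 4 gives models, outside Wong's smooth class, in which both formulas in (3) are false and our proof still applies.

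Subtracting a candidate effect from $Y$ is an old idea. It underlies the test of Anderson and Rubin (1949) and the structural mean models of Robins (1994). Centering a random coefficient as in Example 2 is the approach of Wooldridge (1997, 2003) and Heckman and Vytlacil (1998), and our proofs for discrete $X$ are essentially that argument in Wong's setting. The step taken here is to use it locally in the nonlinear model, with a different constant at each $z$.

Sections 2 to 4 state the three theorems, and section 5 proves them. Throughout, "uncorrelated" means zero covariance. As in Wong's statements, a parameter is identified when it is determined by $\mu$ and $q$. The law of the data determines these functions at the atoms of $Z$ and, when they are continuous, on the whole support of $Z$.

## 2) The case where $X$ and $Z$ are both discrete

Let $X$ have values $x_0,\dots,x_n$, and let $Y=U_j$ when $X=x_j$, where $U_0,\dots,U_n$ are integrable components of $U$. The values of $X$ are only labels, so we code $x_0$ as $0\in R^n$ and $x_j$ as the $j$th unit vector. Then

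$$Y=U_0+H^TX,\qquad H_j=U_j-U_0,\qquad q_j(w)=P(X=x_j\mid Z=w).$$

The parameter of interest is $\theta=EH$. Call a pair $\{w,z\}$ of instrument values *admissible* if, for each $j=1,\dots,n$, the variable $H_j$ is uncorrelated with

$$(X_w-X_z)_j=I(X_w=x_j)-I(X_z=x_j).$$

Suppose first that $Z$ takes finitely many values $z_1,\dots,z_m$. In Wong's notation $X_{z_i}$ is $V_i$, and $U$ consists of the $U_j$ and the $V_i$.

<u>Theorem 1</u> (Wong): Let $Z$ be independent of $U$, and let $S_0$ be a set of admissible pairs, each listed in a fixed order. Form the matrix $A$ with rows $(q(w)-q(z))^T$ and the vector $b$ with entries $\mu(w)-\mu(z)$, for $\{w,z\}\in S_0$. If $A$ has rank $n$, then $\theta$ is the unique solution of $A\theta=b$.

## 3) The case where $X$ is discrete and $Z$ is continuous

Keep the outcome equation and the notation of section 2, but let $Z$ range over $[0,1]$. Now $X_z$ is Wong's $V(z)$, and $U$ includes this process.

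<u>Theorem 2</u> (Wong): Let $Z$ be independent of $U$, and let $\mu$ and $q$ be differentiable, with $b=\mu'$ and $a_j=q_j'$. Suppose that

i) for each $z\in[0,1)$, the pair $\{z+\delta,z\}$ is admissible for all sufficiently small $\delta>0$;

ii) the functions $a_1,\dots,a_n$ are linearly independent.

Then $\theta$ is the unique vector satisfying $b(z)=\sum_j\theta_ja_j(z)$ for all $z\in[0,1]$.

## 4) The case where $X$ and $Z$ are both continuous

Let $X$ and $Z$ take values in nondegenerate rectangles in $R^n$ and $R^m$. At a boundary point, derivatives are taken within the rectangle. Our smoothness condition is

(S) $f(\cdot,u)$ and $g(\cdot,u)$ are differentiable, and their first derivatives are bounded uniformly in all arguments.

Wong takes bounded rectangles and assumes that $f$, $g$ and their first and second derivatives are uniformly bounded. This implies (S) and the integrability of $X_w$ and $Y_w$.

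Fix $z$, and define a random $n$-vector $H$ and a random $m\times n$ matrix $K$ by

$$H_j=\frac{\partial f}{\partial x_j}(X_z,U),\qquad K_{ij}=\frac{\partial g_j}{\partial z_i}(z,U).$$

By the substitution rule, the law of $(H,K)$ is the conditional law of $(\partial Y/\partial X,\ \partial X/\partial Z)$ given $Z=z$. Thus $\phi(z)=EH$. Put $a_{ij}=\partial q_j/\partial z_i$ and $b_i=\partial\mu/\partial z_i$. Wong's conditions then read as follows:

i) $Z$ and $U$ are independent;

ii) $\mathrm{Cov}(K_{ij},H_j)=0$ for all $i$ and $j$;

iii) the matrix $a(z)$ has rank $n$ (in particular, it exists).

<u>Theorem 3</u> (Wong; scalar and vector cases): Under (S) and (i)–(iii), $b(z)$ exists and $\phi(z)$ is the unique solution of

$$a(z)\phi(z)=b(z).$$

The proof needs a bound on the residual only. It therefore gives the following extension with no further argument.

<u>Theorem 3′</u>: Theorem 3 remains true if (S) is replaced by these three conditions at the point $z$:

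- Almost surely, $g(\cdot,U)$ is differentiable at $z$ and $f(\cdot,U)$ is differentiable at $X_z$.
- The variables $H_j$, $K_{ij}$ and $K_{ij}H_j$ are integrable.
- With $c=EH$ in (2), there is an integrable $L$ such that $|R_w-R_z|\le L|w-z|$ for all $w$ in a nonrandom neighborhood of $z$.

The next two examples show that these conditions do not imply (3), so the proof cannot contain (3) as a hidden step.

<u>Example 1</u> (continued): Let $Z$ and $U_2$ be uniform on $[0,1]$, let $\beta\neq0$, and regard $f(x,u)=\beta x+u_1$ as defined for $x\in[0,1]$. Since $U_2\ne z$ almost surely, $K=0$. Also $H=\beta$, $R_w=U_1$ and $q(w)=w$. Theorem 3′ applies with $L=0$, and indeed $a=1$ and $b=\beta$. Yet $EK=E(KH)=0$, so both formulas in (3) fail.

<u>Example 4</u>: For a nonlinear version, let $\beta\ne0$ and

$$Y=\beta X+\sin(2\pi X)+U_3,\qquad X=Z+U_1+I(U_2\le Z).$$

Take $Z,U_1,U_2$ uniform on $[0,1]$, $U_3$ integrable, and $Z$ independent of $(U_1,U_2,U_3)$. The three errors may be dependent. Almost surely $K=1$ and $H=\beta+2\pi\cos(2\pi(z+U_1))$. Hence (ii) holds, $\phi(z)=\beta$, and $R_w=\sin(2\pi(w+U_1))+U_3$. Since $q(w)=2w+\tfrac12$, Theorem 3′ applies with $L=2\pi$. Here $a=2$ and $b=2\beta$, whereas $EK=1$ and $E(KH)=\beta$.

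In both examples the jumps of $X_w$ and $Y_w$ cancel in the residual. Theorem 3′ makes no claim about jumps that do not cancel.

## 5) Proofs

<u>Proof of Theorems 1 and 2</u>:

Take $c=\theta=EH$ in (2). Then $R_w-R_z=(X_w-X_z)^T(H-EH)$, which has mean zero if $\{w,z\}$ is admissible. So $\mu-\theta^Tq$ takes the same value at the two points of an admissible pair.

In Theorem 1 this says that $A\theta=b$, and the rank condition gives uniqueness.

In Theorem 2 it says that the differentiable function $\mu-\theta^Tq$ has zero right derivative on $[0,1)$, and so is constant on $[0,1]$. Hence $b=\sum_j\theta_ja_j$, and linear independence gives uniqueness. ∎

<u>Proof of Theorems 3 and 3′</u>:

Take $c=\phi(z)=EH$ in (2), and hold it fixed as $w$ varies. By the chain rule,

$$\frac{\partial R_w}{\partial w_i}\Big|_{w=z}=\sum_jK_{ij}\,(H_j-EH_j),$$

which has mean zero by (ii). The difference quotients of $R_w$ at $z$ are bounded by a constant under (S), by the mean value theorem, and by $L$ in Theorem 3′. By dominated convergence, $ER_w$ therefore has zero partial derivatives at $z$. By (i), $\mu(w)=c^Tq(w)+ER_w$, so $b(z)$ exists and equals $a(z)c$. By (iii), no other vector solves this equation. ∎

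**References**

Anderson, T. W. and Rubin, H. (1949) Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics*, 20: 46-63.

Angrist, J. D., Graddy, K. and Imbens, G. W. (1995) Non-parametric demand analysis with an application to the demand for fish. NBER technical working paper.

Chernozhukov, V., Fernández-Val, I., Newey, W. K. and Quintas-Martinez, V. (2026) Local average causal effects with continuous treatment and instrument. arXiv:2612.25527.

Florens, J. P., Heckman, J. J., Meghir, C. and Vytlacil, E. (2003) Instrumental variables, local instrumental variables and control functions. Working paper.

Heckman, J. J. and Robb, R. (1985) Alternative methods for evaluating the impact of interventions. In *Longitudinal Analysis of Labor Market Data* (J. Heckman and B. Singer, eds.). Cambridge University Press.

Heckman, J. J. and Vytlacil, E. (1998) Instrumental variables methods for the correlated random coefficient model. *Journal of Human Resources*, 33: 974-987.

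Robins, J. M. (1994) Correcting for non-compliance in randomized trials using structural nested mean models. *Communications in Statistics: Theory and Methods*, 23: 2379-2412.

Schennach, S., White, H. and Chalak, K. (2012) Local indirect least squares and average marginal effects in nonseparable structural systems. *Journal of Econometrics*, 166: 282-302.

Wong, W. H. (2021) A calculus for causal inference with instrumental variables. arXiv:2104.10633.

Wooldridge, J. M. (1997) On two stage least squares estimation of the average treatment effect in a random coefficient model. *Economics Letters*, 56: 129-133.

Wooldridge, J. M. (2003) Further results on instrumental variables estimation of average treatment effects in the correlated random coefficient model. *Economics Letters*, 79: 185-191.
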